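# Generalized Planning with LTL Trajectory Constraints: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet, De Giacomo, Geffner and Rubin showed that a class of planning problems can be solved through its observation projection extended with a trajectory constraint. When the constraint is an LTL formula, solving the extended projection is 2EXPTIME-complete, and polynomial in the explicitly given projection for a fixed formula. We give an elementary proof. The key observation is that, among the locally consistent ways of assigning truth values to subformulas along a word, the correct one is eventually the lexicographically least. A deterministic parity automaton can therefore be obtained by composing functions on a finite set, counting the elements of their images, and taking minima. Neither Büchi determinization nor formula rewriting is needed.

## 1 Introduction

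A generalized plan is one policy that works for many problems with shared actions and observations [Hu and De Giacomo, 2011; Bonet and Geffner, 2015]. Bonet et al. [2017] compute such policies by projecting the problems onto their observations, and restoring the global information lost in the projection with a *trajectory constraint*. Their central result is Theorem 10, which incorporates their Theorem 6. It says that solutions of the constrained projection carry over to all the constrained problems, and that finding one is 2EXPTIME-complete for constraints in Linear-time Temporal Logic (LTL).

The difficult step is to turn a formula into a deterministic automaton of doubly exponential size. The original proof builds a Büchi automaton and invokes the determinization of Safra [1988] and Piterman [2007]. The simplest alternatives known to us first prove a decomposition or normalization theorem for LTL [Esparza et al., 2018; 2024].

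In this work, that step is reduced to two short lemmas about functions on a finite set. The remaining steps, solving a parity game and proving hardness, are standard, but we prove them too. The upper bound then depends on no outside result. The lower bound depends only on the equality of 2EXPTIME and alternating exponential space.

We begin with the framework and with trajectory constraints. We then build the automaton, derive the theorem, and compare the proof with earlier ones.

## 2 Framework

The definitions are those of Bonet et al. [2017].

### 2.1 Model and Solutions

A *partially observable non-deterministic problem* $P=\langle S,I,\Omega,Act,T,A,obs,F\rangle$ has

1. states $S$, initial states $I\subseteq S$, and goal states $T\subseteq S$,
2. disjoint finite sets $\Omega$ of observations and $Act$ of actions,
3. for each state $s$, an observation $obs(s)$ and available actions $A(s)$, and
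4. for each $a\in A(s)$, a non-empty set $F(a,s)$ of successors.

The problems in a *class* $\mathcal P$ share $\Omega$ and $Act$. They also share sets $T_\Omega\subseteq\Omega$ and $A_\omega\subseteq Act$ such that $s\in T$ iff $obs(s)\in T_\Omega$, and $A(s)=A_{obs(s)}$.

A *trajectory* is a finite or infinite sequence $\tau=s_0a_0s_1a_1\cdots$ with $s_0\in I$, $a_i\in A(s_i)$ and $s_{i+1}\in F(a_i,s_i)$. It is *goal reaching* if it visits $T$. Replacing each state by its observation gives $obs(\tau)$.

A *policy* is a partial function $\mu:\Omega^+\to Act$. Write $x_i=obs(s_0)\cdots obs(s_i)$. The policy is *valid* if, along every trajectory, $\mu(x_i)$ is undefined or belongs to $A(s_i)$. A *$\mu$-trajectory* has $a_i=\mu(x_i)$ throughout, and is either infinite or ends where $\mu$ is undefined.

### 2.2 The Observation Projection

**Definition 1.** The *observation projection* $P^o$ of $\mathcal P$ is the fully observable problem with states $\Omega$, goal states $T^o=T_\Omega$, and available actions $A_\omega$. Its initial set $I^o$ consists of the observations of initial states of problems in $\mathcal P$. Its successors are given by $\omega'\in F^o(a,\omega)$ iff some problem in $\mathcal P$ has $s'\in F(a,s)$ with $obs(s)=\omega$ and $obs(s')=\omega'$.

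**Example.** In the running example of Bonet et al., actions $Inc$ and $Dec$ change a non-negative counter that must be brought to zero. The observations are $zero$ and $pos$. Repeating $Dec$ succeeds for every initial value. It fails in $P^o$, where $Dec$ may lead from $pos$ to $pos$ forever. ∎

## 3 Trajectory Constraints

A *trajectory constraint* over $P^o$ is a set $C$ of infinite observation-action sequences. A trajectory $\tau$ *satisfies* $C$ if it is finite or $obs(\tau)\in C$.

**Definition 2.** A policy $\mu$ *solves* $P/C$ if it is valid for $P$ and all $\mu$-trajectories of $P$ satisfying $C$ are goal reaching.

The transfer of solutions is immediate, and we argue as in the original paper.

**Theorem 3 (Generalization).** *For any constraint $C$ over $P^o$, every solution of $P^o/C$ solves $P/C$ for each $P\in\mathcal P$.*

*Proof.* Let $\mu$ solve $P^o/C$. If $\tau$ is a trajectory of $P$, then $obs(\tau)$ is one of $P^o$. At each step the two have the same observation history, available actions and goal status. So $\mu$ is valid for $P$. Moreover, if $\tau$ is a $\mu$-trajectory satisfying $C$, so is $obs(\tau)$, and then both are goal reaching. ∎

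## 4 Solving Projections with LTL Constraints

LTL formulas over $\Sigma=\Omega\cup Act$ are built from $\mathsf{true}$ and letters using $\neg$, $\wedge$, $\bigcirc$ and $\mathsf U$. They are evaluated at positions $i$ of an infinite word $\alpha=\alpha_0\alpha_1\cdots$. A letter $l$ holds at $i$ if $\alpha_i=l$, and $\bigcirc\psi$ holds if $\psi$ holds at $i+1$. The formula $\psi\,\mathsf U\,\chi$ holds if $\chi$ holds at some $j\ge i$ and $\psi$ holds at $i,\dots,j-1$. As usual, $\Diamond\psi=\mathsf{true}\,\mathsf U\,\psi$ and $\Box\psi=\neg\Diamond\neg\psi$.

From now on, $C$ consists of the sequences that satisfy a formula $\Psi$ at position $0$.

### 4.1 Truth as a Minimum

List the $n$ subformulas of $\Psi$ so that each comes after its proper subformulas. Let $V=\{0,1\}^n$ be the set of truth assignments to them, and let $N=2^n$. Order $V$ lexicographically: $u<v$ if $u$ has $0$ at the first subformula where they differ.

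Each letter $l$ defines a function $f_l:V\to V$, which computes the present truth values from those at the next position. The coordinates of $u=f_l(v)$ are defined in list order by

$$
\begin{aligned}
u(\mathsf{true})&=1, & u(l')&=1\text{ iff }l'=l,\\
u(\neg\psi)&=\neg u(\psi), & u(\psi\wedge\chi)&=u(\psi)\wedge u(\chi),\\
u(\bigcirc\psi)&=v(\psi), & u(\psi\,\mathsf U\,\chi)&=u(\chi)\vee\big(u(\psi)\wedge v(\psi\,\mathsf U\,\chi)\big).
\end{aligned}
$$

Fix a word $\alpha$. A *thread* is a sequence $u_0,u_1,\dots$ in $V$ with $u_i=f_{\alpha_i}(u_{i+1})$ for all $i$. Let $t_i\in V$ record the actual truth values at position $i$. Then $t$ is a thread.

**Lemma 4.** *Every thread $u$ satisfies $t_j\le u_j$ for all large $j$.*

*Proof.* Suppose $u\ne t$. Let $\theta$ be the first subformula such that $u_i(\theta)\ne t_i(\theta)$ for some $i$. Every clause except the last determines its coordinate from the letter and earlier coordinates, so $\theta=\psi\,\mathsf U\,\chi$.

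The threads agree everywhere on $\psi$ and $\chi$. By the last clause, agreement on $\theta$ at $j+1$ implies agreement at $j$. Hence they disagree on $\theta$ at every $j\ge i$.

If $t_j(\theta)=1$ for such a $j$, apply the last clause backwards from the position of $\chi$ that witnesses this. It gives $u_j(\theta)=1$, contradicting the disagreement. So $t_j(\theta)=0$, and $t_j<u_j$, for all $j\ge i$. ∎

Write $f_{i,j}=f_{\alpha_i}\circ\cdots\circ f_{\alpha_{j-1}}$, with $f_{i,i}$ the identity. For fixed $i$, the images $f_{i,j}(V)$ shrink as $j$ grows, so they eventually equal a fixed set $L_i$. This set contains $t_i=f_{i,j}(t_j)$. Let $k=\max_i|L_i|$, so that $1\le k\le N$.

**Lemma 5.** *For all large $i$, $|L_i|=k$ and $\min L_i=t_i$.*

*Proof.* Taking $j$ large in $f_{i,j}=f_{\alpha_i}\circ f_{i+1,j}$ gives $L_i=f_{\alpha_i}(L_{i+1})$. So $|L_i|$ is non-decreasing, and equals $k$ from some $i_0$ on. For $i\ge i_0$, the maps $f_{\alpha_i}:L_{i+1}\to L_i$ are therefore bijections.

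Extend each element of $L_{i_0}$ to a thread, using the inverses of these bijections for later positions and the maps $f_{i,i_0}$ for earlier ones. At each $i\ge i_0$, the values of these $k$ threads make up $L_i$. By Lemma 4, for large $i$ all of them are at least $t_i$, and $t_i\in L_i$. ∎

### 4.2 The Automaton

A reader of $\alpha$ who knew $k$ could find $t_i$ at any late position $i$: wait until $f_{i,j}(V)$ has $k$ elements, and take the least. Applying $f_{0,i}$ would then give $t_0$. As $k$ is unknown, we try all values in parallel.

For $r=1,\dots,N$, *monitor $r$* cuts the input into consecutive blocks $\alpha_i\cdots\alpha_{j-1}$. The block starting at $i$ ends at the first $j>i$, if any, with $|f_{i,j}(V)|\le r$. At that point the monitor *reports* the $\Psi$-coordinate of

$$f_{0,i}\big(\min f_{i,j}(V)\big).$$

The monitor only needs to store the pair $(g,h)=(f_{0,i},f_{i,j})$, initially $(\mathrm{id},\mathrm{id})$. On reading $l$, it replaces $h$ by $h\circ f_l$. If now $|h(V)|\le r$, it reports and replaces $(g,h)$ by $(g\circ h,\mathrm{id})$.

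The deterministic automaton $D$ runs the $N$ monitors together, and so has at most $N^{2N^2}$ states. Each transition gets the *priority* $2r+b$, where $r$ is the least monitor reporting on that transition and $b$ is its report. Such an $r$ exists because monitor $N$ always reports. There are at most $2N$ priorities.

**Theorem 6 (Automaton).** *On any word $\alpha$, the least priority that $D$ produces infinitely often is even iff $\alpha$ violates $\Psi$.*

*Proof.* By Lemma 5, for large $i$ every image $f_{i,j}(V)$ contains the $k$-element set $L_i$. So a monitor $r<k$ never ends a block that starts late, and it reports finitely often.

Monitor $k$ ends every block, since $|L_i|\le k$ for all $i$. When it ends a block that starts at a large $i$, the image contains $L_i$ and has at most $k$ elements, so it equals $L_i$. Its minimum is $t_i$, and the report is the $\Psi$-coordinate of $f_{0,i}(t_i)=t_0$.

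The least priority produced infinitely often is thus $2k+t_0(\Psi)$. ∎

**Example (continued).** The counter is captured by the constraint $(\Diamond\Box\neg Inc\wedge\Box\Diamond Dec)\supset\Box\Diamond zero$. Take $\Psi$ to be its consequent. The relevant coordinates are $x=\Diamond zero$ and $y=\Diamond\neg x$, with $\Psi=\neg y$. The letter $zero$ maps $(x,y)$ to $(1,y)$, and any other letter maps it to $(x,\neg x\vee y)$.

A block containing $zero$ has image $\{10,11\}$, and any other block has image $\{01,10,11\}$. So monitor 2 reports $1$ at each $zero$, giving priority 5, and monitor 3 reports $0$ at each other letter, giving priority 6. The least recurring priority is even iff $zero$ occurs finitely often. ∎

### 4.3 From the Automaton to Policies

A *parity game* has finitely many positions and moves, with each position owned by player Even or player Odd. A move either ends the play and names a winner, or carries a priority and leads to a position. A player who cannot move loses. Even wins an infinite play iff its least recurring priority is even. A strategy is *positional* if it depends only on the current position.

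**Lemma 7.** *In a parity game $G$ with $m$ positions and $d$ priorities, the positions split into two sets, one for each player, such that each player has a positional strategy winning from all of their set. The sets and strategies can be computed in time $(m+1)^d\,|G|^{O(1)}$.*

*Proof.* We use induction on $d$. If $d=0$, plays have at most one move and the claim is clear. Otherwise let $p$ be the least priority. Assume it is even, the other case being symmetric.

For a set $Y$ of positions, let $G_Y$ be the game in which each move of priority $p$ instead ends the play, with Even winning iff its target is in $Y$. By induction we can compute Even's winning set $W(Y)$ in $G_Y$, and $W$ is monotone. Let $Y_0$ be the set of all positions and $Y_{i+1}=W(Y_i)$. These sets decrease and reach a fixed point $Y=W(Y)$ within $m+1$ recursive calls, which gives the time bound.

From $Y$, Even plays her strategy for $G_Y$. Every move of priority $p$ then leads back into $Y$. Either $p$ occurs infinitely often, or a final part of the play is a play of $G_Y$ from $Y$ following her strategy. She wins in both cases.

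At a position of *level $i$*, meaning one in $Y_i\setminus Y_{i+1}$, Odd plays his strategy for $G_{Y_i}$. That strategy wins there, so the next position, if any, is outside $W(Y_i)=Y_{i+1}$, and it is outside $Y_i$ if the move has priority $p$. Thus the level never rises, and it drops whenever $p$ occurs. A final part of the play stays at one level $i$, avoids $p$, and follows Odd's winning strategy for $G_{Y_i}$. So Odd wins from outside $Y$. ∎

Let $q_0$ and $\delta$ be the initial state and transition function of $D$. The *planning game* starts at $(I^o,q_0)$ and has two kinds of positions.

1. At $(B,q)$, where $B$ is $I^o$ or one of the sets $F^o(a,\omega)$, Odd picks an observation $\omega'\in B$. If $\omega'\in T^o$, Even wins. Otherwise play moves to $(\omega',\delta(q,\omega'))$.
2. At $(\omega,q)$, Even picks $a\in A_\omega$, and play moves to $(F^o(a,\omega),\delta(q,a))$.

Each move that continues the play has the priority of the transition of $D$ that it uses.

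**Lemma 8.** *$P^o/C$ has a solution iff Even wins the planning game. A positional winning strategy yields a finite-state solution.*

*Proof.* Given a solution $\mu$, let Even follow it. Until a goal is reached, $\mu$ is defined, because finite $\mu$-trajectories satisfy $C$. Its actions are available by validity. An infinite play spells a $\mu$-trajectory that avoids the goal and hence violates $\Psi$. Even wins it by Theorem 6.

Given a winning strategy, let $\mu(x)$ be Even's action after Odd has picked the observations $x$. Leave $\mu(x)$ undefined if Odd cannot pick $x$ against the strategy without ending the play. This policy is valid, since $\mu(x)$ is available at the last observation of $x$. A $\mu$-trajectory that avoids the goal is infinite, since Even is never stuck, and it violates $\Psi$ by Theorem 6. So $\mu$ solves $P^o/C$. If the strategy is positional, $\mu$ only needs to remember the position. ∎

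### 4.4 Complexity

**Theorem 9 (Generalized Planning with LTL Constraints).** *Let $P^o$ be the explicitly given observation projection of a class $\mathcal P$, and let $C$ be expressed by an LTL formula $\Psi$ with $n$ subformulas. Deciding whether $P^o/C$ has a solution is 2EXPTIME-complete. The decision, and a solution if there is one, can be computed in time*

$$2^{2^{O(n)}}\cdot|P^o|^{O(2^n)},$$

*which is doubly exponential in $|\Psi|$ and, for fixed $\Psi$, polynomial in $|P^o|$. The solution also solves $P/C$ for every $P\in\mathcal P$.*

*Proof of the upper bound.* The planning game has size polynomial in $|P^o|\cdot N^{2N^2}$ and at most $2N$ priorities, where $N=2^n$. Apply Lemmas 7 and 8, and then Theorem 3. ∎

Bonet et al. take the lower bound from the hardness of LTL synthesis [Pnueli and Rosner, 1989; Rosner, 1992]. For completeness, here is the usual encoding, written for planning problems.

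*Proof of the lower bound.* Every language in 2EXPTIME is accepted by a one-tape alternating machine $M$ that uses exponential space and halts on all branches [Chandra et al., 1981]. We may assume that a branching step has two alternatives and changes only the control state, and that halting configurations repeat forever.

For a non-empty input $w$, choose $K=2^h$, with $h$ polynomial in $|w|$, so that the input and the computation fit in $K-1$ cells whose first and last are blank and never visited. Write a computation as the concatenation $c_0c_1\cdots$ of its configurations. The alphabet $\Gamma$ consists of tape symbols, tagged with the control state at the head. Then:

- $c_0,\dots,c_{|w|}$ are prescribed by the input, and $c_{|w|+1},\dots,c_{K-1}$ are blank.
- $c_{j+K}$ is the next content of the cell holding $c_{j+1}$, so it obeys a local rule $c_{j+K}\in R(c_j,c_{j+1},c_{j+2},b)$, where $b$ is a bit. The set $R$ contains both alternatives if $c_{j+1}$ carries an existential branching state, alternative $b$ if it carries a universal one, and the unique next content otherwise.

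Thus $M$ accepts $w$ iff an agent who hears an arbitrary bit $b$ before writing each symbol can always obey these rules without writing a rejecting state.

Let $P$ be the fully observable problem with states $e_0,e_1,check,done$, initial state $e_0$, and no goal states. Its actions, all always available, are the symbols of $\Gamma$ and two new letters $0,1$. From $e_0$ or $e_1$, every action may lead to $e_0$, $e_1$ or $check$. From the other states it leads to $done$. This problem is the projection of the class $\{P\}$.

The agent is to follow each $c_j$ with its *address* $j\bmod K$, written in $h$ bits with the most significant first. Counting states, a symbol and its address occupy $\ell=2(h+1)$ letters. Below, a set of letters stands for its disjunction, and $i$ ranges over $1,\dots,h$. Put

$$
\begin{aligned}
Z&=\Gamma\wedge\textstyle\bigwedge_i\bigcirc^{2i}0, &
E&=\Gamma\wedge\textstyle\bigwedge_i\big(\bigcirc^{2i}1\equiv\Diamond(H\wedge\bigcirc^{2i}1)\big),\\
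H&=\Gamma\wedge\bigcirc check, &
J&=E\wedge\bigcirc(\neg E\;\mathsf U\;H).
\end{aligned}
$$

Here $Z$ marks symbols with address zero, and $H$ marks the *checked* symbol, of which there is at most one. Before the checked symbol, $E$ marks the symbols with the same address. So, when addresses are correct, $J$ holds at $c_j$ iff $c_{j+K}$ is checked. Let $\varphi$ be the conjunction of the following.

1. *Format:* $\bigcirc Z\wedge\Box\big(\Gamma\supset(\bigcirc^\ell\Gamma\wedge\bigwedge_i\bigcirc^{2i}\{0,1\})\big)$.
2. *An address bit flips iff all less significant bits are 1:* $\Box\big(\{0,1\}\supset((1\equiv\bigcirc^\ell0)\equiv\bigcirc(\neg0\;\mathsf U\;\Gamma))\big)$.
3. *Start:* $\big(\bigwedge_{j\le|w|}\bigcirc^{1+j\ell}c_j\big)\wedge\bigcirc^{1+(|w|+1)\ell}\big((\Gamma\supset blank)\;\mathsf U\;Z\big)$.
4. *No rejection:* $\Box\neg c$ for each $c\in\Gamma$ carrying a rejecting state.
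5. *The checked symbol obeys $R$:* for all $x,y,z\in\Gamma$ and bits $b$,

$$\Box\Big(\big(J\wedge x\wedge\bigcirc^\ell y\wedge\bigcirc^{2\ell}z\wedge\Diamond(e_b\wedge\bigcirc H)\big)\supset\Diamond\big(H\wedge R(x,y,z,b)\big)\Big).$$

The formula $\Psi=\neg\varphi$ is computable in polynomial time. As there are no goals, $\mu$ solves $P/C$ iff all $\mu$-trajectories are infinite and satisfy $\varphi$.

If $M$ accepts, the agent achieves this by writing a correct non-rejecting computation, reading $e_b$ as the bit $b$ and the other states as $0$. Conversely, a solution must obey $R$ on every trajectory that stays in $\{e_0,e_1\}$. Otherwise, entering $check$ just after an incorrect symbol would give a trajectory violating $\varphi$. By items 3 and 4, $M$ then accepts. ∎

## 5 Discussion

Theorem 9 recovers the result of Bonet et al. [2017], and the goal set $T^o$ no longer appears in the exponents. As in their algorithm, the degree of the polynomial in $|P^o|$ depends on the formula. A faster game solver removes this dependence. Calude et al. [2022] decide parity games with $m$ nodes and $d$ priorities in time $O(m^5)+2^{O(d\log d)}$. After subdividing moves and turning wins into loops, this decides the planning game in time $2^{2^{O(n)}}|P^o|^{O(1)}$. We have not treated the separate compilation of qualitative numerical problems sketched by Bonet et al., which Bonet and Geffner [2020] found to be incorrect and replaced.

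The original upper bound chains together the translation to Büchi automata [Vardi and Wolper, 1994], determinization [Piterman, 2007], a tree automaton, and a parity game algorithm [Zielonka, 1998]. The Safraless method of Kupferman and Vardi [2005] avoids running determinization, but uses it to justify its bounds.

The Master Theorem of Esparza et al. [2018] and the normalization theorem of Esparza et al. [2024] dispense with Safra's construction, and recent translations build on them [Křetínský et al., 2026; Lidell and Piterman, 2026]. Their proofs distinguish which subformulas hold infinitely often or almost always, rewrite the formula for each case, and prove the rewriting correct. They then build automata for the resulting fragments and combine them. Here, Lemmas 4 and 5 and a single kind of monitor replace all of these steps, and the parity condition arises directly. The gain is in the proof: we make no claim that $D$ is competitive in practice.

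Several ingredients are borrowed. The maps $f_l$ form the standard LTL tableau, whose backward determinism is well known [Carton and Michel, 2003; Preugschat and Wilke, 2017]. It is also classical that until is the least solution of its recurrence. The monitors are closest to algebraic proofs of McNaughton's determinization theorem, which factor a word according to Green's $\mathcal J$-classes [Colcombet, 2011]. For functions on a finite set, these classes are given by image size. Lemma 7 is the nested fixed-point solution of parity games [Emerson and Jutla, 1991], in the unfolding form described by Grädel [2007]. The hardness encoding follows the pattern of Vardi and Stockmeyer [1985] and Rosner [1992].

What we have not seen before is the use of a lexicographic minimum to pick the true assignment out of a limit image. This lets the automaton ignore the acceptance condition of the tableau, and lets a counting argument take the place of semigroup theory.
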